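# Counting and locating extremal directions in high-dimensional noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations are needed to learn the extremal directions of a $d$-dimensional random vector in the following model. A bounded number of asymptotically independent shocks with tail index $\alpha$ are hidden in sub-Gaussian noise, and each acts equally on an unknown group of about $m$ coordinates. Up to logarithmic factors, the groups can be located if and only if the effective sample size exceeds $m^{\min(\alpha,2)/2}$. Their number can be estimated consistently if and only if it exceeds the smaller of this quantity and $d^{\alpha/4}$. Hence, for $\alpha<4$, extremal directions can be counted in regimes where no estimator can find them.

A tuning-free polynomial-time procedure attains both limits when $\alpha\le2$. For $\alpha>2$ it works with $m$ replaced by $m\min(m,d/m)^{\alpha/2-1}$, and we prove a matching lower bound for low-degree polynomials. For $m=o(\sqrt d)$ and rare shocks, the bound extends to all polynomial-time algorithms under the bipartite planted clique conjecture.

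## 1. Introduction

The extremal directions of a random vector are the groups of coordinates that become large together. For a regularly varying vector $X$, Meyer and Wintenberger (2021, 2024) define them through the Euclidean projection $\pi$ onto the simplex. A set $\beta$ is an extremal direction if, given $\|X\|_1>t$, the probability that $\pi(X/t)$ has support $\beta$ tends to a positive limit as $t\to\infty$. Other approaches are due to Goix, Sabourin and Clémençon (2017) and Simpson, Wadsworth and Tawn (2020).

Butsch and Fasen-Hartmann (2024, 2026) estimate the number $s^*$ of extremal directions by information criteria. Their second paper lets the dimension grow and points out that light-tailed noise then accumulates. Guided by spiked covariance models, it postulates a limiting behavior of the observed direction counts (Assumption T) and derives consistency from it. This leaves open for which sample sizes and dimensions $s^*$, or the directions themselves, can be learned at all. We answer that question in the following model. Write $v_\beta=\mathbf 1_\beta/\sqrt{|\beta|}$ for the normalized indicator vector of $\beta\subseteq\{1,\dots,d\}$.

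**Model F.** *Fix $\alpha>0$, $\eta\in(0,\alpha]$ and $K\ge2$. For integers $1\le m\le d/4$ and $\varepsilon\in(0,1]$, let $\mathcal F=\mathcal F(d,m,\varepsilon)$ be the class of laws of*
$$X=\mu+\sum_{j=1}^{s^*}W_jv_j+N,\qquad v_j=v_{\beta_j},$$
*where $\mu\in\mathbb R^d$ is arbitrary and the following holds.*

* *(F1) $1\le s^*\le K$, $\ m/K\le|\beta_j|\le Km$, and $\langle v_j,v_l\rangle\le1-1/K$ for $j\ne l$.*
* *(F2) $W_j\ge0$, and $t^\alpha\mathbb P(W_j>t)$ lies in $[\varepsilon/K,K\varepsilon]$ for $t\ge1$ and converges as $t\to\infty$.*
* *(F3) $\mathbb P(W_j>t,W_l>t)\le K\varepsilon t^{-\alpha-\eta}$ for $j\neq l$ and $t\ge1$.*
* *(F4) $\mathbb E\exp\langle u,N\rangle\le\exp(K\|u\|^2)$ for all $u\in\mathbb R^d$.*

The groups may overlap, the noise coordinates may be dependent, and the noise may depend on the shocks. The spectral measure has its atoms at $\mathbf 1_{\beta_j}/|\beta_j|$. For such measures the sparse and the classical angular limits agree (Meyer and Wintenberger, 2021). The extremal directions of $X$, or of its positive part if $X$ takes negative values, are therefore exactly $\beta_1,\dots,\beta_{s^*}$.

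We observe $n$ independent copies of $X$ and call $\nu=n\varepsilon$ the *effective sample size*. Our results compare $\nu$ with four thresholds:
$$
\begin{aligned}
\Psi_{\rm loc}&=m^{\min(\alpha,2)/2},&\qquad \Psi_{\rm count}&=\min\{\Psi_{\rm loc},\,d^{\alpha/4}\},\\
\Psi^{\rm poly}_{\rm loc}&=\Psi_{\rm loc}\cdot\min(m,d/m)^{(\alpha/2-1)_+},& \Psi^{\rm poly}_{\rm count}&=\min\{\Psi^{\rm poly}_{\rm loc},\,d^{\alpha/4}\}.
\end{aligned}
$$
Up to logarithmic factors, the first line is necessary and sufficient for locating and for counting the directions. The second line is sufficient in polynomial time, and it is necessary in the restricted senses of Theorems 4.3 and 4.4.

Clustering and order selection for heavy-tailed factor models of fixed dimension are studied by Avella Medina, Davis and Samorodnitsky (2024) and Deng, Tang and Bai (2024). In high dimensions, Boulin and Bücher (2025, 2026) recover factor structures from pairwise tail dependence under a pure variable assumption. Such methods rely on the heavy tails being visible in single coordinates, which in Model F takes $\nu\gtrsim m^{\alpha/2}$. To our knowledge, nothing was known about extremal directions below this level.

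The closest results of our type concern planted submatrices of constant signal strength (Butucea and Ingster, 2013; Ma and Wu, 2015; Schramm and Wein, 2022). For planted communities, Rush, Skerman, Wein and Yang (2022) showed that counting is as hard as locating for low-degree polynomials. For extremal directions we find that the answer depends on whether $\alpha\ge4$.

### Example

Let $\alpha=3$, $\varepsilon=1$ and $m=d^{4/5}$, let the noise be positive, and ignore logarithms. Unless $n$ reaches $d^{9/5}$, the Euclidean projection sends no observation to a true direction (Proposition 2.3). Single coordinates show their heavy tails from $n=d^{6/5}$ on. Yet the directions can be located in polynomial time from $n=d^{9/10}$, and by exhaustive search from $n=d^{4/5}$. They can be counted in polynomial time from $n=d^{3/4}$. The last two exponents are optimal over Model F.

### Structure of the paper

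Section 2 defines the two estimation problems. Section 3 presents the procedures and their consistency, and Section 4 the lower bounds. Section 5 concludes. All proofs are in the appendix.

### Notation

We write $\|\cdot\|$ for the Euclidean and the operator norm, $\mathbf A_{I,S}$ for the submatrix with rows $I$ and columns $S$, and $L=\lceil\log(nd)\rceil$. Limits are taken as $n\to\infty$, and $d,m,\varepsilon$ may depend on $n$. Positive constants $c,C$ depend only on $\alpha,\eta,K$. "W.h.p." means with probability tending to one, and $a\asymp_{\mathbb P}b$ means that $a/b$ and $b/a$ are both $O_{\mathbb P}(1)$.

## 2. Preliminaries

**Definition 2.1.** An estimator $\hat s$ *counts* if $\mathbb P(\hat s=s^*)\to1$ uniformly over $\mathcal F$. An estimator $(\hat s,\hat\beta_1,\dots,\hat\beta_{\hat s})$ *locates* if it counts and, after relabeling, $\max_j|\hat\beta_j\triangle\beta_j|/m\to0$ in probability, uniformly over $\mathcal F$.

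**Remark 2.2.**

(a) The parameter $\varepsilon$ measures the scale of the shocks against that of the noise. The choice $\varepsilon=1$ is the usual scaling of spiked models. Keeping the tail of $\|X\|_1$ fixed, as Butsch and Fasen-Hartmann (2026) do, corresponds to $\varepsilon=m^{-\alpha/2}$. Their theory keeps the directions fixed, so that $m$ is bounded. Their first simulation design is an instance of Model F with $m=\varepsilon=1$.

(b) Condition (F3) is asymptotic independence at a polynomial rate. It holds for independent shocks and for nondegenerate Gaussian copulas.

Let $t_k$ be the $(k+1)$-th largest of $\|X_1\|_1,\dots,\|X_n\|_1$. Let $T_n(\beta,k)$ be the number of $i$ such that $\|X_i\|_1>t_k$ and $\pi(X_i/t_k)$ has support $\beta$. The information criteria are functions of these counts, and Assumption T requires $T_n(\beta_j,k_n)/k_n$ to have a positive limit. The following observation serves as a benchmark.

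**Proposition 2.3.** *In Model F, let $X\ge0$, $\|\mu\|_\infty\le K$, $\sum_l\mu_l\ge d/K$ and $m+L=o(d)$. If $\nu=o((d/\sqrt m)^\alpha)$, then w.h.p. $T_n(\beta_j,k)=0$ for all $j$ and all $k<n$.*

In this setting the counts need $\nu$ of order at least $d^{\alpha/2}$, whatever the threshold. We will see that $d^{\alpha/4}$ always suffices for counting, up to logarithms.

## 3. Estimation procedures

To remove $\mu$, we take differences of disjoint pairs of observations and split them into four batches of size $n'=\lfloor n/8\rfloor$. Batch $a$ is an $n'\times d$ matrix $\boldsymbol\Delta^{(a)}$ with rows $\Delta_i^{(a)}$.

### 3.1. The Gram step

For an orthogonal projection $P$, the procedure $\mathrm{Gram}(P)$ is as follows.

1. Compute $g_i=(\langle P\Delta^{(3)}_i,\Delta^{(4)}_l\rangle)_{l\le n'}$ and $\Gamma(P)=\max_i\|g_i\|_\infty$.
2. Keep the indices with $\|g_i\|_\infty\ge\Gamma(P)/L$, and set $\hat g_i=g_i/\|g_i\|_\infty$.
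3. Join $i$ and $i'$ if $\min_\pm\|\hat g_i\pm\hat g_{i'}\|_\infty\le1/L$. Let $\hat s$ be the number of connected components.
4. For one $i$ from each component, output a set $\beta$ that maximizes $|\langle P\Delta^{(3)}_i,v_\beta\rangle|$. It is found by sorting.

Thus an observation is treated as extreme when it has a large inner product with another one. Independent noise vectors have inner products of order at most $\sqrt d$, so shocks become visible at size $d^{1/4}$. The same scale governs distance-based clustering of Gaussian mixtures (Arora and Kannan, 2005).

### 3.2. Dimension reduction

Let $k$ and $h$ run through the powers of two up to $2nd$. If fewer objects exist than are requested below, all are taken. From batch 1 we form candidate sets $S$ of columns in three ways.

* (S1) Take the $h$ columns with the largest maxima.
* (S2) Take the $k$ rows with the largest sums, and then the $h$ columns with the largest sums over these rows.
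* (S3) For $t=1,\dots,L$, find the submatrix $I_t\times S_t$ with the largest sum, subject to $|I_t|\le k$, $|S_t|\le h$ and $S_t\cap(S_1\cup\dots\cup S_{t-1})=\emptyset$. Take $S_1\cup\dots\cup S_L$.

These adapt the maximum, sum and scan statistics of submatrix detection. As in sparse principal component analysis (Johnstone and Lu, 2009), screening is followed by a singular value decomposition. For each candidate $S$ and each power of two $k$, let $I$ be the $k$ rows of batch 2 with the largest sums over $S$. Take the $L$ leading right singular vectors of $\boldsymbol\Delta^{(2)}_{I,S}$, padded with zeros. Let $\hat P$ be the projection onto the span of all these vectors. Its rank is at most $CL^4$.

The *fast procedure* uses (S1) and (S2) and runs in polynomial time. The *exhaustive procedure* also uses (S3). To locate, both run $\mathrm{Gram}(\hat P)$. To count, both run $\mathrm{Gram}(\mathrm{Id})$ if $\Gamma(\mathrm{Id})\ge L^5\sqrt d$, and $\mathrm{Gram}(\hat P)$ otherwise.

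### 3.3. Consistency

**Theorem 3.1.** *In Model F there is a constant $A=A(\alpha,\eta)$ with the following properties.*

*(a) The fast procedure counts if $\nu\ge L^A\Psi^{\rm poly}_{\rm count}$, and locates if $\nu\ge L^A\Psi^{\rm poly}_{\rm loc}$.*

*(b) The exhaustive procedure counts if $\nu\ge L^A\Psi_{\rm count}$, and locates if $\nu\ge L^A\Psi_{\rm loc}$.*

**Remark 3.2.**

(a) The procedures use none of $\alpha,\eta,K,m,\varepsilon$, and no number of exceedances has to be chosen. All dyadic choices are made at once. Poor choices only add a few dimensions to $\hat P$, which the Gram step tolerates.

(b) For bounded $m$ the directions are recovered exactly, and $\log d$ may grow like a small power of $\nu$.

## 4. Lower bounds

In this section $K\ge K_0(\alpha)$ for a sufficiently large constant $K_0(\alpha)$.

### 4.1. Statistical limits

**Theorem 4.1.** *In Model F the following holds, even if $N$ is standard normal and independent of the shocks.*

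*(a) If $\nu L=o(\Psi_{\rm count})$, every estimator satisfies $\liminf_n\sup_{\mathcal F}\mathbb P(\hat s\ne s^*)\ge1/2$.*

*(b) If $\nu L=o(\Psi_{\rm loc})$, no estimator locates, even when $s^*=1$ is known.*

Maximizing the thresholds over $m$ gives the admissible growth of the dimension.

**Corollary 4.2.** *In Model F let $\varepsilon=1$ and $d=\lceil n^\gamma\rceil$ with $\gamma>0$. Counting is possible for all group sizes if $\gamma<\max(1,4/\alpha)$, and impossible for some if $\gamma>\max(1,4/\alpha)$. For locating, the critical exponent is $\max(1,2/\alpha)$. The fast procedure counts for all group sizes if $\gamma<4/\alpha$.*

### 4.2. Low-degree polynomials

The two procedures have the same thresholds if $\alpha\le2$. For $\alpha>2$ we examine the gap with polynomials of degree $D$ in the $nd$ data entries. Failure at degrees well above $\log(nd)$ is a standard form of evidence for computational hardness (Schramm and Wein, 2022). Since polynomials of heavy-tailed data need not have a variance, we condition on a typical event.

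**Theorem 4.3.** *Let $\alpha>2$. There is a constant $A=A(\alpha)$ such that the following holds whenever $D=D_n\ge1$ and $\min(m,d/m)\ge4D^8L^2$. There are two priors on $\mathcal F$, with $s^*=1$ and $s^*=2$, and an event $\mathcal E$ of probability tending to one that depends only on the shock sizes. Let $\mathbb Q_1,\mathbb Q_2$ be the joint laws of parameter and sample given $\mathcal E$. Then, uniformly over polynomials $f$ of degree at most $D$:*

*(a) If $\nu\le\Psi^{\rm poly}_{\rm count}/(DL)^A$, then*
$$|\mathbb E_{\mathbb Q_2}f-\mathbb E_{\mathbb Q_1}f|\le o(1)\,\mathrm{sd}_{\mathbb Q_1}(f).$$

*(b) If $\nu\le\Psi^{\rm poly}_{\rm loc}/(DL)^A$, then, uniformly in $l$, the indicator $x=\mathbb 1\{l\in\beta_1\}$ satisfies*
$$|\mathrm{Cov}_{\mathbb Q_1}(f,x)|\le o(1)\,\mathrm{sd}_{\mathbb Q_1}(f)\,\mathrm{sd}_{\mathbb Q_1}(x).$$

If the condition on $\min(m,d/m)$ fails, the thresholds of the two procedures already agree up to a power of $DL$.

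### 4.3. Polynomial-time algorithms

In the bipartite planted clique problem one sees an $n\times d'$ matrix of independent uniform signs. Under the alternative, a uniformly chosen $k\times m$ submatrix is set to $+1$. Brennan and Bresler (2020, Conjecture 2.3) conjecture that no randomized polynomial-time test has vanishing error probabilities when $\log d'\asymp\log n$, $k=o(\sqrt n)$ and $m=o(\sqrt{d'})$.

**Theorem 4.4.** *Assume this conjecture. Let $\log d\asymp\log n$, $m=o(\sqrt d)$ and $1\le\nu=o(\sqrt n)$. If $\nu=o(\Psi^{\rm poly}_{\rm count})$, then no randomized polynomial-time algorithm counts in Model F.*

**Remark 4.5.**

(a) The condition $\nu=o(\sqrt n)$ restricts Theorem 4.4 to rare shocks. Theorem 4.3 covers every $\varepsilon\in(0,1]$.

(b) For $\alpha>4$, the polynomial-time threshold peaks at $m=\sqrt d$, where it equals $d^{\alpha/4}$. Smaller groups show up in single coordinates, and larger ones in the sum of all coordinates.

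(c) We have $\Psi^{\rm poly}_{\rm count}<\Psi^{\rm poly}_{\rm loc}$ exactly when $\alpha<4$ and $m>\sqrt d$.

## 5. Conclusion

Within Model F we determined, up to logarithmic factors, the sample sizes needed to count and to locate extremal directions. Two values of the tail index organize the answer. Below $\alpha=4$, counting can be strictly easier than locating. Above $\alpha=2$, a gap opens between the statistical limit and what low-degree methods achieve.

The results are asymptotic, and we did not optimize the logarithms. Theorem 4.3 concerns polynomials only, and Theorem 4.4 is conditional. A growing number of directions, groups of very different sizes and continuous spectral measures are not covered.

## Appendix A. Proofs

We argue along an arbitrary sequence of laws in $\mathcal F$, which gives uniformity. When cases are distinguished, we pass to subsequences.

### A.1. Proof of Proposition 2.3

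By (F4), w.h.p. every observation has $\|X_i\|_1\ge d/K-C\sqrt{dL}$. Hence $t_k\ge d/(2K)$ for all $k$. Since $\max_{i,j}W_{ij}=O_{\mathbb P}(1+\nu^{1/\alpha})$,
$$\max_{i,j}\sum_{l\in\beta_j}X_{il}\le Cm+C\sqrt{mL}+O_{\mathbb P}\big(\sqrt m(1+\nu^{1/\alpha})\big)=o_{\mathbb P}(d).$$
If $x\ge0$ and $\|x\|_1>t$, then $\pi(x/t)=(x/t-\lambda\mathbf 1)_+$ for some $\lambda>0$. Its support can be $\beta$ only if $\sum_{l\in\beta}x_l\ge t$. ∎

### A.2. Proof of Theorem 3.1

Throughout, $A$ is sufficiently large. All thresholds are at least one, so $\nu\ge L^A$.

**Step 1. Preparations.** In any batch write $\Delta_i=Y_i+E_i$, where $Y_i=\sum_j(W_{ij}-W'_{ij})v_j$ and $E_i$ is a difference of two noise vectors. Let $H_i$ and $\tilde H_i$ be the largest and second largest of the $2s^*$ variables $W_{ij},W'_{ij}$. By (F2), (F3) and $\eta\le\alpha$,
$$\mathbb P(H_i>t)\le C\varepsilon t^{-\alpha},\qquad\mathbb P(\tilde H_i>t)\le C\varepsilon t^{-\alpha-\eta},\qquad t\ge1.\tag{A.1}$$
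Define $\delta>0$ by $(1-\delta)(\alpha+\eta)=\alpha+\eta/2$. Call row $i$ *$(j,r)$-pure* if $W_{ij}>r$ and $\tilde H_i\le r^{1-\delta}$. For large $r$ this has probability at least $\varepsilon r^{-\alpha}/(2K)$. We use three facts.

* (P1) Let $r\to\infty$ and $\nu r^{-\alpha}\to\infty$. W.h.p. at most $C\nu r^{-\alpha}$ rows have $H_i>r$, and for each $j$ at least $c\nu r^{-\alpha}$ rows are $(j,r)$-pure. If $\alpha>1$, then $\sum_iH_i\mathbb 1\{H_i>r\}=O_{\mathbb P}(\nu r^{1-\alpha})$.
* (P2) For any family of at most $nd$ unit vectors $w$ independent of the batch, w.h.p. $\max_{w,i}|\langle w,E_i\rangle|\le C\sqrt L$.
* (P3) W.h.p. $\|\mathbf E_{I,S}\|\le C\sqrt{L(|I|+|S|)}$ for all $I$ and $S$.

Fact (P1) follows from the inequalities of Chebyshev and Markov, and (P2) from a union bound. For (P3), note that $a^\top\mathbf Eu$ is sub-Gaussian with bounded parameter for all unit vectors $a,u$. Take a union bound over $1/4$-nets, which contain at most $9^{|I|+|S|}$ pairs $(a,u)$, and over the at most $(nd)^{|I|+|S|}$ pairs $(I,S)$ of given sizes.

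**Step 2. The Gram step.** Put $\theta=\nu^{1/\alpha}$. Let $P$ be independent of batches 3 and 4, with rank at most $p$ and $\max_j\|Pv_j-v_j\|=o_{\mathbb P}(1)$. We claim that
$$\mathrm{Gram}(P)\text{ counts if }\theta^2\ge L^4\sqrt p,\quad\text{and locates if }\theta^2\ge L^4p.\tag{A.2}$$

By (F2) and (A.1), in each batch
$$\max_iW_{ij}\asymp_{\mathbb P}\theta,\qquad\max_iH_i=O_{\mathbb P}(\theta),\qquad\max_i\tilde H_i=O_{\mathbb P}(\nu^{1/(\alpha+\eta)})=o_{\mathbb P}(\theta/L^2).$$
Hence, uniformly in $i$, we have $Y_i^{(3)}=R_iv_{J_i}+o_{\mathbb P}(\theta/L^2)$ for some index $J_i$ and $R_i=\pm H_i$.

Define $Ty=\theta^{-1}(\langle y,Y^{(4)}_l\rangle)_{l\le n'}$. Uniformly in $y$,
$$\|Ty\|_\infty\asymp_{\mathbb P}\max_j|\langle y,v_j\rangle|.\tag{A.3}$$
The upper bound is immediate. For the lower bound, take the maximizing $j$ and the row $l$ with the largest $W_{lj}$.

By (P2), inner products between a signal part and a noise part are $O_{\mathbb P}(\theta\sqrt L)$. Applying (P2) to a basis of the range of $P$ gives $\max_i\|PE^{(3)}_i\|\le C\sqrt{pL}$. A further application gives $\max_{i,l}|\langle PE_i^{(3)},E_l^{(4)}\rangle|\le CL\sqrt p$. Therefore
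$$\max_i\|g_i-\theta R_i\,TPv_{J_i}\|_\infty=o_{\mathbb P}(\theta^2/L^2)+O_{\mathbb P}(L\sqrt p).\tag{A.4}$$

Suppose $\theta^2\ge L^4\sqrt p$. Then the right-hand side is $o_{\mathbb P}(\theta^2/L^2)$, and $\Gamma(P)\asymp_{\mathbb P}\theta^2$. For each $j$, the row of batch 3 with the largest $W_{ij}$ is kept w.h.p. Uniformly over kept rows,
$$\hat g_i=\pm\frac{TPv_{J_i}}{\|TPv_{J_i}\|_\infty}+o_{\mathbb P}(1/L).$$
So w.h.p. kept rows with the same index $J_i$ are joined. For $j\ne l$ and $|a|\ge|b|$, condition (F1) gives
$$|\langle aPv_j-bPv_l,v_j\rangle|\ge|a|\,(1/K-o_{\mathbb P}(1)).$$
By (A.3), the distances between rows with different indices are bounded away from zero in probability. W.h.p. no such rows are joined, and $\hat s=s^*$.

Kept rows satisfy $1/|R_i|=O_{\mathbb P}(L/\theta)$. If $\theta^2\ge L^4p$, it follows that $P\Delta^{(3)}_i/R_i=v_{J_i}+o_{\mathbb P}(1)$. The maximizing set $\hat\beta$ then has $\langle v_{\hat\beta},v_{J_i}\rangle\to1$ in probability. This means $|\hat\beta\triangle\beta_{J_i}|=o_{\mathbb P}(m)$, and (A.2) is proved.

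**Step 3. Screening.** Let $U=\bigcup_j\beta_j$. Call a random set $S$ a *cover* if $|S|\le CLm$ and $|U\setminus S|=o_{\mathbb P}(m)$. Fix a power of two $h\in[K^2m,2K^2m)$, so that $h\ge|U|$. We show that one of the candidates is a cover in each of three cases. The locating condition in (a) implies Case 1 or 2, and that in (b) implies Case 1 or 3.

*Case 1: $\nu\ge L^Am^{\alpha/2}$.* By (P1) with $r=L\sqrt m$, and by (P2), each column in $U$ has an entry of at least $cL$. All other columns have entries at most $C\sqrt L$. So the set from (S1) contains $U$ w.h.p.

*Case 2: $\alpha>2$, $m^2\ge d$ and $\nu\ge L^Am(d/m)^{\alpha/2-1}$.* Put $r=L\sqrt{d/m}$. Then $\nu r^{-\alpha}\ge L^{A-\alpha}$ and $\nu r^{2-\alpha}\ge L^{A-\alpha}m$. By (P2), the row scores satisfy, uniformly in $i$,
$$\langle\mathbf 1,\Delta_i\rangle/\sqrt m=\sum_j\sqrt{|\beta_j|/m}\,(W_{ij}-W'_{ij})+o_{\mathbb P}(r).$$
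Choose a power of two $k\asymp\nu r^{-\alpha}$ that w.h.p. exceeds the number of rows with $H_i>r$. Let $I$ be the rows selected in (S2).

Rows with $H_i\le r$ have score at most $Cr$. So for a large constant $C_1$, the set $I$ contains all $(j,C_1r)$-pure rows, and $\sum_{i\in I}W_{ij}\ge ckr$. For a small constant $c_1$, at least $k$ rows are $(1,c_1r)$-pure. Hence every row in $I$ has score at least $cr$, and thus $\max_jW_{ij}>c_2r$ for some constant $c_2>0$. Since $W'$ is independent of $W$ and has bounded mean,
$$\sum_{i\in I}W'_{il}\le\sum_iW'_{il}\,\mathbb 1\{\max_jW_{ij}>c_2r\}=O_{\mathbb P}(k).$$
The coordinates of $\sum_{i\in I}Y_i$ are therefore w.h.p. at least $\tau=ckr/\sqrt m$ on $U$, and they vanish elsewhere.

Let $e=\sum_{i\in I}E_i$ and $t=|U\setminus S|$. As $h\ge|U|$, we can match the columns $l\in U\setminus S$ with distinct columns $l'\in S\setminus U$. Each matched pair has $e_{l'}-e_l\ge\tau$. By (P3), $t\tau^2\le CLk(k+m)$, so
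$$\frac tm\le CL\Big(\frac1{r^2}+\frac m{kr^2}\Big)\to0.$$

*Case 3: $\alpha>2$ and $\nu\ge L^Am$.* Put $r=L$. Choose a power of two $k\asymp\nu r^{-\alpha}$ such that w.h.p. at least $k$ rows are $(j,r)$-pure for each $j$. Then $k\ge h$. By (P3), the noise contributes at most $Ck\sqrt{mL}$ in absolute value to any submatrix sum in (S3). By (P1), $\max_{|I|\le k}\sum_{i\in I}H_i=O_{\mathbb P}(kr)$.

The sets $S_t$ are disjoint, so one of them has $|S_t\cap U|\le|U|/L$. Its submatrix has sum $O_{\mathbb P}(kr\sqrt m/L+k\sqrt{mL})$. In that round, $k$ pure rows together with the columns $\beta_j\setminus S$ were admissible. Their sum is at least $ckr|\beta_j\setminus S|/\sqrt m-Ck\sqrt{mL}$. Comparing the two sums gives $|\beta_j\setminus S|=O_{\mathbb P}(m/\sqrt L)$.

**Step 4. The projection.** Let $S$ be the cover from Step 3. It is independent of batch 2, and w.h.p. $\langle v_S,v_j\rangle\ge c/\sqrt L$. Put $r=L^{A/(2\alpha)}$ if $\alpha>2$, and $r=L^{A/(2\alpha)}\sqrt m$ otherwise. Since $\nu\ge L^A\Psi_{\rm loc}$,
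$$\nu r^{-\alpha}\ge L^{A/2},\qquad\nu r^{2-\alpha}\ge L^{A/2}m.$$
Choose a power of two $k\asymp\nu r^{-\alpha}$ that w.h.p. exceeds the number of rows with $H_i>r$. By (P2), rows with $H_i\le r$ have $\langle v_S,\Delta_i\rangle\le Cr$, whereas $(j,Lr)$-pure rows have $\langle v_S,\Delta_i\rangle\ge c\sqrt L\,r$. So the selected set $I$ contains the set $I_j$ of all $(j,Lr)$-pure rows, and $|I_j|\ge ckL^{-\alpha}$.

Let $\Pi$ project onto the $L$ leading right singular vectors of $\boldsymbol\Delta_{I,S}$. Since $\mathbf Y$ has rank at most $K\le L$, the $(L+1)$-th singular value of $\boldsymbol\Delta_{I,S}$ is at most $\|\mathbf E_{I,S}\|$. Thus
$$\|\mathbf Y_{I,S}(\mathrm{Id}-\Pi)\|\le2\|\mathbf E_{I,S}\|.$$
Moreover $\sum_{i\in I_j}Y_i=a(v_j+o(1))$ with $a\ge|I_j|Lr$, and the part of $v_j$ outside $S$ has norm $o_{\mathbb P}(1)$. Summing the rows in $I_j$ and using (P3), we obtain
$$\|\hat Pv_j-v_j\|^2\le o_{\mathbb P}(1)+\frac{CL(k+Lm)}{|I_j|L^2r^2}\le o_{\mathbb P}(1)+CL^\alpha\Big(\frac1{r^2}+\frac m{kr^2}\Big)=o_{\mathbb P}(1).$$
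Now (A.2) with $p=CL^4$ proves both assertions on locating.

**Step 5. Counting.** If $\theta^2\ge L^6\sqrt d$, then $\Gamma(\mathrm{Id})\asymp_{\mathbb P}\theta^2$. So $\mathrm{Gram}(\mathrm{Id})$ is used w.h.p., and it counts by (A.2).

Otherwise $\nu<L^{3\alpha}d^{\alpha/4}$. The counting condition then implies the corresponding locating condition, so $\mathrm{Gram}(\hat P)$ counts. If in addition $\theta^2\ge L^4\sqrt d$, then $\mathrm{Gram}(\mathrm{Id})$ counts as well. If $\theta^2<L^4\sqrt d$, then (A.4) gives $\Gamma(\mathrm{Id})=O_{\mathbb P}(L^4\sqrt d)$, and $\mathrm{Gram}(\hat P)$ is used w.h.p. ∎

### A.3. Proof of Theorem 4.1

**Step 1. The priors.** Let $B=\lfloor d/(2m)\rfloor$, so that $B\ge2$ and $mB\ge d/4$. Arrange $2mB$ coordinates into $m$ blocks of $B$ pairs each. Let $f^+_{bl}$ and $f^-_{bl}$ be the normalized sum and difference of the two unit vectors of pair $l$ in block $b$. Independently draw $\ell_b$ uniformly from $\{1,\dots,B\}$ and uniform signs $\sigma_b$, and set
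$$v=m^{-1/2}\sum_bf^+_{b\ell_b},\qquad u=m^{-1/2}\sum_b\sigma_bf^-_{b\ell_b}.\tag{A.5}$$
Then $v=v_\beta$ for a set $\beta$ of size $2m$, and $v\pm u=\sqrt2\,v_{\beta_\pm}$ for a partition of $\beta$ into two halves $\beta_\pm$.

Let $R$ be standard Pareto$(\alpha)$ with probability $\varepsilon$, and zero otherwise. Let $\zeta$ be a uniform sign and $Z$ a standard normal vector, all independent. The models
$$\mathbb P_1:\ X=Rv+Z,\qquad\mathbb P_2:\ X=R(v+\zeta u)+Z$$
lie in $\mathcal F$, with $s^*=1$ and $s^*=2$.

Put $\Sigma_q=\sum_iR_i^q$. Truncation at $R_i^\alpha\le n^2$ and Markov's inequality give $\Sigma_\alpha=O_{\mathbb P}(\nu L)$. Also $\Sigma_q\le\Sigma_\alpha^{\max(1,q/\alpha)}$. Hence $\lambda^2:=\Sigma_2/m=o_{\mathbb P}(1)$ in both parts, and $\Sigma_4=o_{\mathbb P}(d)$ in part (a). From now on we condition on $(R_i)$ and assume $\lambda\le1$.

**Step 2. Proof of (b).** Under $\mathbb P_1$, deleting the signal in block $b$ shifts the Gaussian mean by a vector of norm $\lambda$. So any estimator of $\ell_b$ is correct with probability at most $1/B+\lambda/2\le1/2+\lambda/2$. An estimator that locates would identify a fraction $1-o_{\mathbb P}(1)$ of the $\ell_b$, which is a contradiction.

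**Step 3. Proof of (a).** The plus coordinates have the same law in both models. Given them, the minus coordinates are standard normal under $\mathbb P_1$. Under $\mathbb P_2$ they are shifted by $R_i\zeta_iu$, with $(\ell_b)$ drawn from its posterior. Let primes denote a second, conditionally independent draw. Then
$$1+\chi^2(\mathbb P_2\|\mathbb P_1)=\mathbb E\exp(VQ/m),\qquad V=\sum_i\zeta_i\zeta_i'R_i^2,\quad Q=\sum_b\sigma_b\sigma'_b\mathbb 1\{\ell_b=\ell'_b\}.$$
The summands of $Q$ are independent, and $V$ is independent of $Q$.

Let $z_l=\exp(\lambda G_l-\lambda^2/2)$ with independent standard normal $G_l$. By Bayes' formula and the inequality of arithmetic and geometric means,
$$p_0:=\mathbb P(\ell_b=\ell'_b)=\mathbb E\frac{z_1^2}{\sum_{l\le B}z_l}\le\frac1B\,\mathbb E\Big[z_1^2\prod_{l\le B}z_l^{-1/B}\Big]\le\frac{e^{3\lambda^2/2}}B\le\frac5B.$$
We have $|V|/m\le1$, and $V$ is sub-Gaussian with variance proxy $\Sigma_4$. So for $\Sigma_4<d/40$,
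$$\mathbb E\,e^{VQ/m}=\mathbb E\big(1+p_0(\cosh(V/m)-1)\big)^m\le\mathbb E\,e^{20V^2/d}\le(1-40\Sigma_4/d)^{-1/2}.$$
This tends to one in probability. Hence the total variation distance between the two sample laws tends to zero. ∎

### A.4. Proof of Theorem 4.3

We reveal the large shocks, hide the small ones by matching moments, and bound the resulting cumulants. Moment matching by a polynomial correction goes back to Diakonikolas, Kane and Stewart (2017). The cumulant method is due to Schramm and Wein (2022). Inequality (A.7) below is a form of Proposition 2.1 of Rush et al. (2022).

**Step 1. The priors.** Let $\Phi$ be the standard normal law on $\mathbb R^2$, with density $\varphi$. Let $\Lambda$ be the law of $(R_0,\zeta R_0)+g$, where $R_0$ is standard Pareto$(\alpha)$, $\zeta$ is a uniform sign and $g\sim\Phi$, all independent. There is a unique polynomial $\psi$ of degree less than $\alpha$ such that
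$$\int_{[-1,1]^2}q\,\psi=\int q\,d(\Phi-\Lambda)\quad\text{for all polynomials }q\text{ of degree less than }\alpha.$$
Set $\psi=0$ outside the square. It integrates to zero and, by uniqueness, is even in the second variable. Fix $a\in(0,1/2]$ with $a|\psi|\le\varphi/2$.

With probability $a\varepsilon$, put $R=R_0$ and $\xi=(R_0,\zeta R_0)+g$. Otherwise put $R=0$ and draw $\xi$ from the density proportional to $(1-a\varepsilon)\varphi+a\varepsilon\psi$. With $\xi=(\xi^+,\xi^-)$ and $u,v$ from (A.5), model 2 is
$$X=\xi^+v+\xi^-u+(\mathrm{Id}-vv^\top-uu^\top)G+Z,$$
where $G,Z$ are independent standard normal vectors. In model 1, $\xi^-$ is replaced by an independent standard normal variable.

The shock terms are again $R(v+\zeta u)$ and $Rv$. The vector $\xi-(R,\zeta R)$ has density $\varphi+a\varepsilon\psi\le2\varphi$, so it is sub-Gaussian after centering. Both models therefore lie in $\mathcal F$.

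**Step 2. Large and small rows.** Put $r_*^2=\min(m,B)$ and $\rho=r_*/(D^4L)\ge1$. Call row $i$ *large* if $R_i>\rho$, and *small* otherwise. Let $\mathcal G$ be generated by the variables $R_i\mathbb 1\{R_i>\rho\}$. Now write $\Sigma_q$ for the sum of $R_i^q$ over large rows. As in Section A.3, the event $\mathcal E=\{\Sigma_\alpha\le\nu L^2\}$ has probability tending to one.

It suffices to prove both bounds given $\mathcal G$, uniformly on $\mathcal E$. Indeed, $\mathcal G$ has the same law in both models and is independent of $(u,v)$, and the average conditional standard deviation is at most the standard deviation. We condition on $\mathcal G$ from now on.

In model 2 define
$$\phi_i(y,y')=\mathbb E\exp\big(y\xi_i^++y'\xi_i^--(y^2+y'^2)/2\big).$$
Its derivatives at zero are the Hermite moments $h_i(j,j')=\mathbb E[\mathrm{He}_j(\xi_i^+)\mathrm{He}_{j'}(\xi_i^-)]$. They vanish for odd $j'$. Let $j'$ be even and $k=j+j'\in[1,D]$. A large row has $h_i(j,j')=R_i^k$. A small row has
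$$h_i(j,j')=\frac{a\varepsilon}{\mathbb P(R\le\rho)}\Big(\int(\mathrm{He}_j\otimes\mathrm{He}_{j'})\,\psi+\mathbb E[R_0^k;R_0\le\rho]\Big).$$
For $k<\alpha$, the bracket equals $-\mathbb E[R_0^k;R_0>\rho]=O(\rho^{k-\alpha})$. For $k\ge\alpha$, its modulus is at most $C(1+\sqrt k)^k+2\rho^{k-\alpha/2}$. So for small rows
$$|h_i(j,j')|\le\omega\bar\rho^{\,k},\qquad\omega=(\varepsilon\rho^{-\alpha})^{1/2}\le1,\quad\bar\rho=C\sqrt D\,\rho.\tag{A.6}$$

**Step 3. Reduction to generating functions.** For a power series $F$ put
$$[F]=\sum_{k=0}^D\frac{D^{k/2}}{k!}\,\|\nabla^kF(0)\|_{\rm HS},$$
where $\|\cdot\|_{\rm HS}$ is the Euclidean norm of the tensor of derivatives. By Leibniz' rule, $[F_1F_2]\le[F_1][F_2]$.

Let $\mathbb P$ and $\mathbb Q$ be laws of $\mathbf S+\mathbf Z$, where $\mathbf Z$ is standard normal and independent of $\mathbf S$. Let $F$ be the moment generating function of $\mathbf S$ under $\mathbb P$ divided by that under $\mathbb Q$. Then
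$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le[F-1]\,\mathrm{sd}_{\mathbb Q}(f).\tag{A.7}$$
To see this, set $\bar f(z)=\mathbb E_{\mathbb Q}f(z+\mathbf S)$. Taylor's formula gives $\mathbb E_{\mathbb P}f(z+\mathbf S)=F(\nabla)\bar f(z)$, so
$$\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f=\sum_{k=1}^D\frac1{k!}\big\langle\nabla^kF(0),\mathbb E\nabla^k\bar f(\mathbf Z)\big\rangle.$$
By the Hermite expansion, $\sum_{k\ge1}\|\mathbb E\nabla^k\bar f(\mathbf Z)\|_{\rm HS}^2/k!=\mathrm{Var}\,\bar f(\mathbf Z)\le\mathrm{Var}_{\mathbb Q}f$. Since $k!\le D^k$, (A.7) follows.

In model 2, the moment generating function of $\mathbf X-\mathbf Z$ is $e^{\|t\|^2/2}M_2(t)$, where
$$M_2(t)=\mathbb E\prod_i\phi_i(\langle t_i,v\rangle,\langle t_i,u\rangle).$$
The function $M_1$ of model 1 arises by setting all minus variables to zero.

**Step 4. Cumulants.** Call an index $(i,b,l,\pm)$ of $t$ an *edge*. For a list $\mathbf e$ of $k\le D$ edges,
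$$\partial_{\mathbf e}M_2(0)=m^{-k/2}\prod_ih_i(j_i,j_i')\cdot\mathbb E\Big[\prod_{\text{edges}}\mathbb 1\{\ell_b=l\}\prod_{\text{minus edges}}\sigma_b\Big],$$
where $j_i,j_i'$ count the plus and minus edges in row $i$. Summing over partitions $\mathcal P$ of the list,
$$\kappa(\mathbf e):=\partial_{\mathbf e}\log M_2(0)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{\mathbf e'\in\mathcal P}\partial_{\mathbf e'}M_2(0).\tag{A.8}$$
The absolute values of the coefficients sum to at most $k^k$.

Call a plus edge in a large row *pendant*. Form a bipartite multigraph on the blocks occurring in $\mathbf e$ and the rows occurring in non-pendant edges. Each non-pendant edge joins its row to its block. Then $\kappa(\mathbf e)=0$ in two situations.

* The graph is disconnected. Assign each pendant edge to the component of its block. Blocks are independent, and $h_i(j,j')=R_i^jh_i(0,j')$ for large rows. So the moments of all sublists factorize over components, and the cumulant vanishes.
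* Some row or block has an odd number of minus edges. Then every product in (A.8) has a zero factor.

Consider any other list. Let it involve $\bar b$ blocks and $\bar l\ge\bar b$ pairs $(b,l)$. Let its small rows carry $k_i$ edges each, and let its large rows carry $k_+$ plus and $k_-$ minus edges in total. If $q$ large rows are vertices, the graph has cycle rank
$$\sum_i(k_i-1)+k_--q-\bar b+1.$$
This number is nonnegative. If there are minus edges, they form a subgraph with even degrees. Its cycle rank is at least $1+\sum(\deg/2-1)\ge1+k_-/2-q$, where the sum runs over its vertices. A subgraph cannot have larger cycle rank than the graph. Hence
$$\bar b\le1+\sum_i(k_i-1)\ \text{ without minus edges},\qquad\bar b\le\frac{k_-}2+\sum_i(k_i-1)\ \text{ otherwise}.\tag{A.9}$$

The *pattern* of a list records the signs, which edges lie in large rows, and which edges share a row, a block or a pair. There are at most $(4k^3)^k$ patterns. By (A.6) and (A.8),
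$$|\kappa(\mathbf e)|\le k^km^{-k/2}B^{-\bar l}\prod_{\rm small}\omega\bar\rho^{\,k_i}\prod_{\rm large}R_i^{j_i+j_i'}.$$
For a given pattern, blocks and pairs can be chosen in at most $m^{\bar b}B^{\bar l}$ ways, and each small row in at most $n$ ways. For large rows we use $\Sigma_{2j+2j'}\le\Sigma_2^{\,j}\Sigma_4^{\,j'/2}$, valid for even $j'$. The sum of $\kappa(\mathbf e)^2$ over one pattern is thus at most
$$k^{2k}m^{-k}(m/B)^{\bar b}\,\Sigma_2^{k_+}\Sigma_4^{k_-/2}\prod_{\rm small}n\omega^2\bar\rho^{\,2k_i}.\tag{A.10}$$

**Step 5. The small parameters.** Define
$$\delta_1=\max\Big\{\frac{n\omega^2\bar\rho^2}m,\ \frac{\bar\rho^2}{r_*^2},\ \frac{\Sigma_2}m\Big\},\qquad\delta_2=\max\Big\{\delta_1,\ \Big(\frac{\Sigma_4}{mr_*^2}\Big)^{1/2}\Big\}.$$
We have $\bar\rho^2/r_*^2\le C/(D^7L^2)$. On $\mathcal E$, the other two terms of $\delta_1$ are at most
$$CDL^2\,\nu\rho^{2-\alpha}/m\le CDL^2(D^4L)^{\alpha-2}\,\nu/\Psi^{\rm poly}_{\rm loc}.$$
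So $\delta_1=o(D^{-6})$ under either hypothesis, if $A$ is large.

For $\alpha\ge4$ we have $\Sigma_4\le\rho^{4-\alpha}\nu L^2$, and the same bound applies to $\Sigma_4/(mr_*^2)$. For $\alpha<4$ we have $\Sigma_4\le(\nu L^2)^{4/\alpha}$, while $mr_*^2\ge\min(m^2,d)/4$ and $\Psi^{\rm poly}_{\rm count}\le\min(m^2,d)^{\alpha/4}$. So $\delta_2=o(D^{-6})$ under the hypothesis of (a).

**Step 6. Proof of (a).** Let $F=\log(M_2/M_1)$. Its derivative $\partial_{\mathbf e}F(0)$ equals $\kappa(\mathbf e)$ if $\mathbf e$ contains a minus edge, and zero otherwise. Note that $\max(1,m/B)=m/r_*^2$. By the second bound in (A.9), the quantity (A.10) is at most
$$k^{2k}\Big(\frac{\Sigma_2}m\Big)^{k_+}\Big(\frac{\Sigma_4}{mr_*^2}\Big)^{k_-/2}\prod_{\rm small}\frac{n\omega^2\bar\rho^2}m\Big(\frac{\bar\rho^2}{r_*^2}\Big)^{k_i-1}\le k^{2k}\delta_2^k.$$
Hence $[F]\le\sum_{k\ge1}(4D^6\delta_2)^{k/2}\to0$, and $[M_2/M_1-1]\le e^{[F]}-1\to0$. Now apply (A.7).

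**Step 7. Proof of (b).** Coordinates outside the blocks have $x=0$, so let $x=\mathbb 1\{\ell_b=l\}$ for a fixed pair $(b,l)$. We apply (A.7) with $\mathbb Q$ equal to model 1 and $\mathbb P=\mathbb Q(\cdot\mid x=1)$. Here
$$F(t)=B\,\mathbb E\Big[x\prod_i\phi_i(\langle t_i,v\rangle,0)\Big]\Big/M_1(t).$$
Thus $\partial_{\mathbf e}F(0)/B$ is the cumulant (A.8) of a list of plus edges with one extra item $x$. That item acts as a pendant edge of weight one at $(b,l)$.

Since one block and one pair are now prescribed, the factor $(m/B)^{\bar b}$ in (A.10) becomes $B^{-2}(m/B)^{\bar b-1}$. The first bound in (A.9) then gives, as in Step 6,
$$\|\nabla^kF(0)\|_{\rm HS}^2\le\big(4(k+1)^5\big)^{k+1}\delta_1^k\le(Ck^5\delta_1)^k.$$
So $[F-1]\to0$. Finally, $\mathrm{Cov}_{\mathbb Q}(f,x)=(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)/B$ and $\mathrm{sd}(x)\ge1/B$. ∎

### A.5. Proof of Theorem 4.4

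Here $\Psi^{\rm poly}_{\rm count}=m^{\alpha/2}$ for large $n$. Like Berthet and Rigollet (2013), we reduce into a nonparametric noise class, which avoids converting the signs into Gaussian variables.

Take a planted clique instance with $d'=d-m$ and $k=\lceil(\nu\sqrt n)^{1/2}\rceil$. Then $\nu=o(k)$ and $k=o(\sqrt n)$. For each row draw $R_i$ independently, standard Pareto$(\alpha)$ with probability $\nu/k$ and zero otherwise. Keep each entry of the row independently with probability $\min(1,R_i/\sqrt m)$, and otherwise replace it by a fresh uniform sign. Then append $m$ coordinates equal to $W'_i/\sqrt m$. The $W_i'$ are independent, standard Pareto$(\alpha)$ with probability $\varepsilon$ and zero otherwise.

*Case 1: no planted submatrix.* The rows are an i.i.d. sample from a law in $\mathcal F$ with $s^*=1$.

*Case 2: planted columns $\beta$.* Call a row active if it is planted and $R_i>0$. Given $R_i$, an active row has independent signs with mean vector $\min(R_i,\sqrt m)\,v_\beta$. All other rows have uniform signs.

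The set of active rows is uniform given its size, which is $\mathrm{Bin}(k,\nu/k)$. A binomial law with success probability $p$ is within total variation distance $p$ of the Poisson law with the same mean (Barbour and Hall, 1984). At cost $\nu/k+\nu/n\to0$, we may therefore let the rows be active independently with probability $\varepsilon$. At a further cost $\nu m^{-\alpha/2}\to0$, we may add $(R_i-\sqrt m)_+v_\beta$ to each active row.

The first $d'$ coordinates now have the form $Wv_\beta+N$, with $\mathbb P(W>t)=\varepsilon t^{-\alpha}$ for $t\ge1$. Given $W$, the coordinates of $N$ are independent, centered and of range 2, so (F4) holds by Hoeffding's lemma. Independence of $W$ and $W'$ gives (F3). The rows are thus an i.i.d. sample from a law in $\mathcal F$ with $s^*=2$.

A polynomial-time algorithm that counts would distinguish the two cases with vanishing error, contradicting the conjecture. ∎
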